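# On Integrability of Coexistent Conservative Replicator Dynamics without Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coexistent conservative replicator dynamics with four strategies has only stationary and periodic interior orbits, because it has two first integrals. We ask which games with more strategies remain Liouville integrable. We consider real skew-symmetric payoff matrices of any size with nonzero off-diagonal entries, and first integrals whose differentials are meromorphic on the closed simplex. We prove that every integrable coexistent game is obtained by repeated substitution from games of rank two, from certain games with payoffs $\pm1,\pm2$ (up to scale) that we call carousels, and from one exceptional six-strategy game. The condition is also sufficient when the rank is at most four, which covers all coexistent games with at most six strategies, and when no four strategies coexist on their own. Sufficiency remains open for carousels of rank at least six other than those of Itoh and Bogoyavlensky.

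## 1 Introduction

Conservative replicator dynamics describes a population that plays a zero-sum game against itself. Given a skew-symmetric $A\in\mathbb R^{n\times n}$, the state $x$ evolves in the standard simplex $\Delta$ by
$$\dot x_i=x_i(Ax)_i,\qquad i=1,\dots,n. \tag{1}$$
The dynamics is *coexistent*, meaning that interior trajectories stay away from the boundary, exactly when $A$ has a strictly positive null vector [2, 3]. Almost every trajectory is then recurrent [4], but recurrence says little about its shape. For $n=4$, Yin, Chen and Sinopoli [1] proved that every non-stationary interior trajectory is periodic, by intersecting the level sets of two first integrals. We study how far this regularity extends.

System (1) is Hamiltonian, with $H=\sum_i x_i$ and
$$\{F,G\}=(\xi^F)^\top A\,\xi^G,\qquad \xi^F:=(x_i\,\partial F/\partial x_i)_{i}.$$
Functions on $\Delta$ are extended to the positive orthant homogeneously of degree zero. A *meromorphic* function on $\Delta$ is a quotient of two functions that are real-analytic near the closed simplex.

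We call $A$ *integrable* if (1) has $n-1-\frac12\operatorname{rank}A$ independent, commuting first integrals, defined on some open subset of $\Delta$, whose differentials are meromorphic on $\Delta$. This admits rational functions, Kullback–Leibler divergences, and logarithms of products of real powers of polynomials.

### 1.1 Scope of our work and main contributions

We allow any number of strategies and arbitrary real payoffs, but no ties: $a_{ij}\ne0$ for $i\neq j$. There are three contributions.

1. We prove a rigidity theorem for integrable coexistent games (Theorem 1). Among indecomposable games, those of rank two are the only ones with continuous parameters. For each $n$ there are finitely many others, up to scale.

2. We obtain a necessary and sufficient condition in rank at most four, and for games with no coexistent four-strategy face (Corollary 1). The list contains six-strategy games that we have not found in the literature.

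3. We classify the integrable four-strategy games whose digraph has a cycle (Theorem 3). The condition $\det A=0$ of [1] is one of exactly four mechanisms.

### 1.2 Literature review

Integrability in rank two goes back to Volterra; see the account in [5]. Itoh [6, 7] and Bogoyavlensky [8] proved that the circulant games $I_n$ defined below are integrable, and Damianou et al. [9] treated some of their faces. Paik and Griffin [10] built further integrable games by substituting circulant games into one another, and asked which skew-symmetric matrices are integrable. More constructions appear in [11, 12], and multi-parameter families in [5]. These works give sufficient conditions.

Necessary conditions are known for three-dimensional Lotka–Volterra systems [13, 14] and for generalized Toda lattices [15]. We know of no published classification for (1) with real payoffs in arbitrary dimension. Our passage to faces is a version of Ziglin's leading-term argument [16], in the spirit of [15]. The obstructions on the faces are of Poincaré–Melnikov type.

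Section 2 states the results and proves sufficiency. Section 3 studies faces with four and five strategies. Section 4 assembles them using coexistence.

### 1.3 Notation

A *game* is a skew-symmetric matrix without ties. Strategy $i$ *beats* $j$ if $a_{ij}>0$, and $|a_{ij}|$ is the *weight* of the pair. For a set $T$ of strategies, $A_T$ and $\Delta_T$ are the corresponding submatrix and face. We write $X$ for the vector field (1), $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$.

A *triangle* $S=(1,2,3)$ has $p=a_{12}$, $q=a_{23}$, $s=a_{31}$ all positive. It is *unit* if $p=q=s=1$. The null space of $A_S$ is spanned by $w=(q,s,p)$. The non-stationary interior orbits in $\Delta_S$ are the level curves of $w\cdot\log x$. Their time average is proportional to $w$, and their period is analytic in the level and unbounded. A *generic* orbit is one outside a countable set of levels.

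An *outsider* $l\notin S$ has *profile* $r=(a_{l1},a_{l2},a_{l3})$ and *invasion rate* $\lambda=r\cdot w$, and $\det A_{S+l}=\lambda^2$. It is *neutral* if $\lambda=0$ and *uniform* if $r$ is constant. It is a *twin* of $1$, $2$ or $3$ if its profile is, respectively,
$$M_1(t)=(t,p,-s),\qquad M_2(t)=(-p,t,q),\qquad M_3(t)=(s,-q,t).$$
For a twin, $\lambda$ has the sign of $t$. If the entries of $r$ have one sign, $S+l$ is a *diamond*. Otherwise $S+l$ contains exactly one more triangle.

A set $M$ is a *module* if every strategy outside $M$ has a constant payoff against $M$. Then $A$ arises by *substituting* $A_M$ for one strategy of the quotient game, in which only one member of $M$ is kept. A game is *prime* if it has no module with $1<|M|<n$.

## 2 Characterization of Integrability

### 2.1 Necessary and sufficient conditions

A *carousel* is a diamond-free game with weights in $\{1,2\}$ such that every outsider of every unit triangle is neutral or a twin, and at least one is a twin. For odd $n\ge5$, an example is the game $I_n$ in which $i$ beats $i+1,\dots,i+\frac{n-1}2\pmod n$ with weight $1$. We also define
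$$E=\begin{bmatrix}R&B\\-B&R\end{bmatrix},\qquad R=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix},\qquad B=\begin{bmatrix}-2&1&1\\1&-2&1\\1&1&-2\end{bmatrix}.$$

**Theorem 1.** *Every integrable coexistent game is obtained by repeated substitution from prime coexistent games, each of which is, up to relabeling and a positive factor, a game of rank two, a carousel, or $E$.*

**Theorem 2.** *Every game obtained by repeated substitution from positive multiples of coexistent games of rank two, coexistent carousels of rank four, the games $I_n$, and $E$ is integrable.*

**Corollary 1.** *Let $A$ be a coexistent game.*

1. *If $\operatorname{rank}A\le4$, in particular if $n\le6$, then the condition of Theorem 1 is necessary and sufficient for integrability.*
2. *If no four-strategy face is coexistent, then $A$ is integrable if and only if it is obtained by substitution from triangles and positive multiples of the games $I_k$. In particular, $n$ must be odd.*
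3. *If $n=5$, then $A$ is integrable if and only if it has rank two, is a triangle substituted into a triangle, or is a positive multiple of $I_5$ up to relabeling.*

Thus, in even dimension, every integrable coexistent game without ties contains one of the periodic systems of [1] as a face.

### 2.2 Proof of Theorem 2

Each null vector $v$ gives the Casimir $v\cdot\log x$. In rank two these suffice. The game $I_n$ has $\frac{n+1}{2}$ independent commuting homogeneous polynomial integrals, including $H$ [6–8]. In rank four, one more integral is needed.

For a carousel, let $F=\sum_S\prod_{i\in S}x_i$, summed over the unit triangles. Then
$$XF=\sum_S\sum_{l\notin S}\lambda_l(S)\,x_l\prod_{i\in S}x_i .$$
Neutral outsiders contribute nothing. The term of a twin $l$ of $i$ cancels the term in which $l$ and $i$ are exchanged. Hence $XF=0$.

The game $E$ has rank four and null vector $\mathbf 1$. Write its coordinates as $x_i,y_i$ with $i\in\mathbb Z_3$, and put $\pi_i=x_iy_i$ and $u_i=x_{i+1}+y_{i-1}$. Direct computation gives
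$$X(\pi_iu_i^2)=2\pi_iu_i(\pi_{i-1}-\pi_{i+1}),\qquad X(\pi_i\pi_{i+1})=2\pi_i\pi_{i+1}(u_i-u_{i+1}).$$
So $F=\sum_i(\pi_iu_i^2+\pi_i\pi_{i+1})$ is a first integral.

In both cases there is a triangle $S$ with $Aw\neq0$ on whose face $\xi^F$ is a nonzero multiple of $w$. (For $E$, take $x_0,x_1,y_0$.) On that face $Aw$ vanishes in the rows of $S$, while $Ax$ generically does not. So $A\xi^F$ is not parallel to $Ax$, and $F$ is independent of $H$ and the Casimirs.

Finally, substitute a coexistent game $C$, with strategy set $M$, into a game $A'$. The resulting bilinear form is the sum of the form of $C$ on $M$ and the form of $A'$ on the aggregated coordinates. Since $C$ has a null vector with nonzero sum, the ranks add. Evaluate the integrals of $A'$ at the aggregated state, and those of $C$ at $x_M/\sum_{i\in M}x_i$. These functions commute, are independent, have rational differentials, and are of the required number. ∎

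**Remark 1.** Carousels with weight $2$ do occur. Let $C$ be the triangle with $(p,q,s)=(1,1,2)$, and let $v=(1,-1,1)^\top$. Then $\begin{bmatrix}C&-vv^\top\\ vv^\top&C\end{bmatrix}$ is a coexistent carousel of rank four, with integral
$$x_1x_2(x_4+x_6)+x_2x_5(x_3+x_4)+x_5x_6(x_1+x_3).$$

## 3 Dynamics on the Boundary

### 3.1 Reduction to faces

Let $\mathcal M$ be the field of meromorphic functions on $\Delta$. For $\xi\in\mathcal M^n$, set $D\xi=X\xi-\operatorname{diag}(x)A\xi$. Then
$$D\xi^F=\xi^{XF},\qquad X(\xi^\top A\eta)=(D\xi)^\top A\eta+\xi^\top AD\eta,\qquad X(\mathbf 1^\top\xi)=\mathbf 1^\top D\xi+x^\top A\xi. \tag{2}$$
We call $A$ *admissible* if $\mathcal M^n$ has a subspace $\Lambda$ that is maximal isotropic for $A$, contains $x$, and satisfies $D\Lambda\subseteq\Lambda$. An integrable game is admissible: take the span of $x$ and the vectors $\xi^F$.

We often use the following fact. If a meromorphic function or line field obeys a linear differential equation along $X$ with analytic coefficients, then analyticity at one point of an orbit propagates along the orbit.

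Let $\mathcal R_l\subset\mathcal M$ be the discrete valuation ring of functions with no pole along $x_l=0$. Restriction to that facet is called *reduction*. The reductions of the vectors in $\Lambda\cap\mathcal R_l^n$ form a subspace $\Lambda_0$ of the same dimension as $\Lambda$. It is again maximal isotropic and $D$-invariant, and it contains $x$.

**Lemma 1.** *Every face of an admissible game is admissible.*

*Proof.* Delete one strategy $l$. Let $W=\{\xi:\xi_l=0\}$, and let $N\subset W$ be the null space of the smaller game. On the facet, $D$ preserves $W$ and annihilates $N$. So $(\Lambda_0\cap W)+N$ is invariant, isotropic, and contains $x$.

It is also maximal in $W$. If $\operatorname{null}A\not\subset W$, then $(\Lambda_0\cap W)^\perp=\Lambda_0$. Otherwise $(\Lambda_0\cap W)^\perp=\Lambda_0+N$. ∎

For a three-element set $T$, call $r\in\mathbb R^3$ *solvable* if
$$XG+(r\cdot x)\,G=1 \tag{3}$$
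has a meromorphic solution on $\Delta_T$.

**Lemma 2.** *Let $A$ be a nonsingular admissible game on $T+l$, with $|T|=3$. Let $w$ span $\operatorname{null}A_T$, let $\bar w=w-(\mathbf 1^\top w)x$, and let $r=(a_{li})_{i\in T}$. Then at least one of the following holds.*

(a) *There is $\xi\in\Lambda\cap\mathcal R_l^4$ with $\mathbf 1^\top\xi=0$ and reduction $\bar w$, such that $D\xi=\mu\xi$ with $\mu\in x_l\mathcal R_l$. Moreover, $r$ is solvable.*

(b) *There is a closed meromorphic $1$-form $\eta$ on $\Delta_T$ with $\eta(X)=-r\cdot x$.*

*If $T$ is a triangle, then* (a) *holds.*

*Proof.* Suppose first that $\xi_l=0$ throughout $\Lambda_0$. Then $\Lambda_0$ is spanned by $x$ and $w$. Lift $\bar w$ to a vector $\xi\in\Lambda$ with sum zero. By (2), $D\xi$ also has sum zero, so $D\xi=\mu\xi$. The reduction of $D\xi$ vanishes, so $\mu\in x_l\mathcal R_l$. Write $\xi_l=x_lG$. The $l$-th component of the equation gives, on $\Delta_T$,
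$$XG+(r\cdot x)G=r\cdot w-(\mathbf 1^\top w)\,r\cdot x .$$
As $r\cdot w\ne0$, the function $(G+\mathbf 1^\top w)/(r\cdot w)$ solves (3).

Otherwise, choose $\xi\in\Lambda_0$ with $\xi_l=1$ and sum zero. Then $D\xi\in\Lambda_0$ has sum zero and $l$-th component zero, so $D\xi=0$. For $\eta=\sum_{i\in T}\xi_i\,d\log x_i$, we obtain $\eta(X)=-r\cdot x$ and $L_X\eta=-r\cdot dx$. Hence $\iota_Xd\eta=0$, and $\eta$ is closed.

If $T$ is a triangle, the integral of $\eta$ over a generic orbit is a fixed nonzero multiple of the period. Closedness would make the period locally constant, which is false. ∎

### 3.2 Faces with four strategies

Let $Q(p,q)$ be the game on $(1,2,3,4)$ with
$$a_{12}=a_{34}=a_{14}=p,\qquad a_{23}=q,\qquad a_{31}=a_{42}=s:=p+q\qquad(p,q>0).$$

**Theorem 3.** *A game consisting of a triangle and an outsider $l$ is admissible, or equivalently integrable, if and only if $l$ is neutral, uniform or a twin, or the game is $Q(p,q)$ up to relabeling.*

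We need three lemmas. On an edge where $j$ beats $i$, put $\theta=x_j$. Up to a constant factor in $G$, equation (3) becomes
$$\theta(1-\theta)g'+\big(\alpha(1-\theta)-\beta\theta\big)g=1, \tag{4}$$
with $\alpha=r_i/a_{ji}$ and $\beta=-r_j/a_{ji}$.

**Lemma 3.** *Let $\alpha,\beta\in\mathbb C$, and let $g$ be a solution of (4) that is meromorphic on $[0,1]$. A pole at $0$ has order $\alpha$, and a pole at $1$ has order $\beta$. If there is neither, then $-\alpha-\beta\in\mathbb N_0$.*

*Proof.* The first assertions follow from the leading terms. Without poles, $g$ extends to an entire function, since (4) has no other finite singularity. The singularity at infinity is regular, so $g$ is a polynomial. Its leading term shows that its degree is $-\alpha-\beta$. ∎

**Lemma 4.** *Let $r$ be solvable on a triangle, and let $\lambda=r\cdot w$.*

(a) *If the entries of $r$ have one sign, then they are equal.*

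(b) *Suppose that $\lambda<0$ and $r_3>0>r_2$, and put*
$$m=\frac{r_3}{q},\qquad e=\frac{r_1+mp}{s},\qquad f=-\frac{\lambda}{ps}.$$
*Then $m\in\mathbb N$ and $e\in\mathbb Z$. If $e>0$, then also $f\in\mathbb N$.*

*Proof.* When $\lambda<0$, the only periodic solution of (3) on a generic orbit is
$$G=-\int_0^\infty\exp\Big(\int_0^t r\cdot x\Big)\,dt. \tag{5}$$

(a) After reversing time if necessary, $r<0$. Then $G$ is bounded by (5), and so is its restriction to each edge. Lemma 3 gives $r_i\le r_j$ whenever $j$ beats $i$. Going around the triangle gives equality.

(b) For $u=x_2^{b_2}x_3^{b_3}$, we have
$$r\cdot x-X\log u=(r_1+b_2p-b_3s)x_1+(r_2+b_3q)x_2+(r_3-b_2q)x_3. \tag{6}$$
At $(b_2,b_3)=(m,e)$ the right side is $\lambda x_2/s$. So we can take $b_2>m$ and $b_3>\max(e,0)$, arbitrarily close to these bounds, with all three coefficients at most some $-\varepsilon<0$. By (5), $|G|\le1/(\varepsilon u)$. Thus $G$ has no pole along $x_1=0$. Its pole orders along $x_2=0$ and $x_3=0$ satisfy $n_2\le m$ and $n_3\le\max(e,0)$.

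On the edge $x_1=0$ we get (4) with $\alpha=m$ and $\beta=-r_2/q>b_3$. The function $\theta^\alpha(1-\theta)^\beta g$ is strictly increasing, has an integrable derivative, and vanishes at $1$. So $g$ has a pole of order $m$ at $0$, and $m\in\mathbb N$.

By (3), the polar curves of $G$ are invariant. Each vertex is a hyperbolic saddle, whose only invariant analytic curves are its two separatrices [17]. Hence, near a vertex, $G$ is a Laurent monomial times an analytic function. This forces $n_2=m$.

The leading coefficient of $G$ along $x_2=0$ solves the homogeneous equation. By (6) it is a multiple of $x_3^{-e}$, so $e\in\mathbb Z$ and $n_3\ge e$. If $e>0$, then $n_3=e$. The leading coefficient along $x_3=0$ is then a multiple of $x_2^{-m}x_1^{f}$, so $f\in\mathbb N$. ∎

**Lemma 5.** *In an admissible game, if an outsider of a triangle has $\lambda<0$ and $r_3>0>r_2$, then $q\in\{r_3,-r_2\}$.*

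The proof is in Appendix A.

*Proof of Theorem 3.* A neutral outsider gives rank two. The other three cases have, respectively, the integrals
$$w\cdot\log\frac{x_S}{1-x_l},\qquad (x_1+x_l)^qx_2^sx_3^p,\qquad (x_1x_2+x_1x_4+x_3x_4)^q(x_2x_3)^p,$$
where in the second case $l$ is a twin of $1$.

Conversely, let the game be admissible and nonsingular. Diamonds are settled by Lemmas 2 and 4(a). Otherwise, label the strategies so that
$$\alpha=a_{12},\quad\alpha'=a_{42},\quad\beta=a_{31},\quad\beta'=a_{34},\quad\kappa=a_{23},\quad\delta=a_{14}$$
are positive. Let $P=\alpha\beta'-\alpha'\beta+\kappa\delta$. The invasion rate of $4$ on $(1,2,3)$ is $-P$, and that of $1$ on $(2,3,4)$ is $P$. Negating $A$ and reversing the labels exchanges $\alpha\leftrightarrow\beta'$ and $\alpha'\leftrightarrow\beta$, and fixes $\kappa,\delta,P$. We refer to this as symmetry.

*Case 1: $P>0$.* Apply Lemmas 4 and 5 to the triangle $(3,1,2)$. We get
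$$m=\alpha'/\alpha\in\mathbb N,\qquad e=(m\beta-\beta')/\kappa\in\mathbb Z,\qquad \alpha\in\{\alpha',\delta\}.$$
By symmetry, $\beta/\beta'\in\mathbb N$. If $m>1$, then $e\ge1$ and $\alpha=\delta$, so $P=\alpha\kappa(1-e)\le0$. Therefore $\alpha=\alpha'$, and by symmetry $\beta=\beta'$. So $4$ is a twin of $1$.

*Case 2: $P<0$.* Apply the lemmas to $(2,3,4)$, and use symmetry. The numbers
$$e=\frac{\alpha+\kappa\delta/\beta'}{\alpha'},\qquad e'=\frac{\beta'+\kappa\delta/\alpha}{\beta},\qquad f=-\frac{P}{\alpha'\kappa}$$
lie in $\mathbb N$, and $\alpha\in\{\alpha',\delta\}$. If $\alpha=\alpha'$, then $e'\ge1$ gives $P\ge0$. Hence $\alpha=\delta$, and likewise $\beta'=\delta$. Now $f=(\beta-e\delta)/\kappa\ge1$ and $\beta=(\delta+\kappa)/e'$. This forces $e=e'=1$, and the game is $Q(\delta,\kappa)$. ∎

### 3.3 Faces with five strategies

**Lemma 6.** *Let $k,l$ be outsiders of a triangle $(1,2,3)$ in an admissible game, and let $r$ be the profile of $l$.*

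(a) *If $k$ has profile $(c,c,c)$ and $l$ is not uniform, then $a_{kl}=c$.*

(b) *Suppose that $k$ is a twin of $1$, with $\delta=a_{k1}$, and that $l$ is not a twin of $1$. Then*
$$\nu:=(a_{lk}-a_{l1})/\delta\in\mathbb N_0 .$$
*Moreover, for $j=0,\dots,\nu$, the vector $r+(j\delta,0,0)$ is solvable unless it is orthogonal to $w$.*

The proof is in Appendix B.

## 4 From the Faces to the Whole Game

Let $Az=0$ with $z>0$, and let $M$ be a module. Then $A_Mz_M$ is a constant vector orthogonal to $z_M$, hence zero. So $A_M$ and the quotient game are coexistent, and both are faces of $A$. By Lemma 1, it suffices to prove Theorem 1 when **$A$ is prime, coexistent and admissible**. We assume this from now on.

These hypotheses are preserved when $A$ is replaced by $-A$. We call the resulting version of a statement its *mirror image*.

### 4.1 Moves between triangles

**Lemma 7.** *The game has no diamond.*

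*Proof.* Suppose that $S+k$ is a diamond, so that $k$ is uniform on $S$. Let $M$ be the union of the triangles that can be reached from $S$ by changing one strategy at a time. By Lemma 6(a), a strategy uniform on $S$ is uniform on all these triangles, so it lies outside $M$ and has constant payoff against $M$. Every other outsider of $S$ belongs to $M$. Thus $M$ is a module with $3\le|M|<n$, a contradiction. ∎

By Theorem 3, every outsider of a triangle is now neutral, is a twin, or has one of the profiles
$$Q^+=(-p,s,-p),\qquad Q^-=(q,-s,q).$$
The last two require a labeling with $s=p+q$, and have $\lambda=qs$ and $\lambda=-ps$. We call these the *allowed* profiles.

Equivalently, suppose that $i$ and $j$ both beat $u$ and lose to $v$, that $i$ beats $j$, and that $u$ beats $v$. Put
$$P(i,j;u,v)=a_{iu}a_{vj}-a_{ju}a_{vi}+a_{ij}a_{uv}.$$
Then
$$\begin{aligned}P>0&\implies a_{iu}=a_{ju}\ \text{ and }\ a_{vi}=a_{vj},\\ P<0&\implies a_{iu}=a_{vj}=a_{ij}\ \text{ and }\ a_{ju}=a_{vi}=a_{ij}+a_{uv}.\end{aligned} \tag{7}$$
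In particular, $P=0$ if exactly one equality of the first line holds. When $P<0$ we speak of a *$Q$-face*.

A triangle is *active* if it has a non-neutral outsider. If $\lambda_k(S)>0$, a *move* leads from $S$ to the other triangle $S'$ of $S+k$. It is either a *twin move*, which replaces a strategy by a twin that beats it, or the *$Q$-move* $(1,2,3)\to(2,3,4)$ of a $Q$-face.

The strategy that leaves has invasion rate $-\lambda_k(S)$ on $S'$. Also, $\sum_kz_k\lambda_k(S)=z^\top Aw=0$. Hence the numbers $\lambda_k(S)\prod_{i\in S+k}z_i$ form a positive circulation on the moves. It follows that **every move, and every active triangle, lies on a closed walk of moves**.

The vertices of a diamond-free tournament can be placed on a circle so that $i$ beats $j$ exactly when $i$ is less than half a turn ahead of $j$ [18]. Regard a triangle as three tokens on this circle. A twin move advances one token without passing another.

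Any strategy skipped by the token is also a twin, since it would otherwise have $\nu<0$ in Lemma 6(b). So a closed walk of twin moves can be refined into moves between neighbors on the circle. After the walk is repeated three times, **each token has traversed every pair of neighbors**.

We next describe how profiles change. Consider a twin move replacing $1$ by $k$, with $\delta=a_{k1}>0$. Twins of $1$ remain twins. For any other outsider, $r_1$ increases by $\nu\delta\ge0$.

**Lemma 8.** *Suppose that an outsider $l$ with $\nu\ge1$ is a twin before this move, and is a twin or neutral after it. Then one of the following holds.*

| | before | after | restrictions |
|---|---|---|---|
| T1 | $M_2(-q)$ | $M_3(q)$ | $(p,q,s,\delta)$ is proportional to $(1,1,1,1)$, $(1,1,1,2)$ or $(1,2,1,1)$; or $q=\delta=p+s$ |
| T2 | $M_2(-\delta)$ | $(\delta-p,-\delta,q)$ | $q=s$ |
| T3 | $M_2(-2q^2/s)$ | $(q,-2q^2/s,q)$ | $p=q$ and $\delta=s\in\{q,2q\}$ |
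| T4 | $M_3(-\delta)$ | $(s+\delta,-q,-\delta)$ | $p=q$ |

*There is a $Q$-face in the last case of* T1, *and in* T2 *when $\delta>p$.*

*Proof.* The invasion rate increases, and the only possible change between twin profiles is $M_2(-q)\to M_3(q)$. So the initial profile is $M_2(-\tau)$ or $M_3(-\tau)$ with $\tau>0$. Lemma 6(b), with the roles of $k$ and $l$ exchanged, gives $\nu':=\nu\delta/\tau\in\mathbb N$.

Suppose the profile is $M_3(-\tau)$. Neutrality after the move gives $p=\nu'q$. By (7), $P(k,1;2,l)=\delta(q-\nu p)$ vanishes. Hence $\nu=\nu'=1$, which is T4.

Now let the profile be $M_2(-\tau)$, and put $y=a_{lk}=\nu\delta-p$. If $l$ becomes neutral, then $s=\nu'q$. If $y<0$, then $l$ does become neutral, and (7) gives $P(k,1;l,3)=\delta(q-\nu s)=0$. This is T2. If $y>0$, consider
$$P=P(3,k;1,l)=\delta(\nu s-q),\qquad P'=P(1,2;l,k)=\delta(\nu p-\tau).$$

*Case 1: $l$ becomes neutral.* Then $P=\delta q(\nu\nu'-1)$. If $\nu\nu'=1$, we have T2, with $P'<0$. Otherwise (7) gives $\delta=s$ and $y=q$. Thus $p=(\nu\nu'-1)q$, $\tau=\nu q$ and $P'=\nu\delta(p-q)$. If $p>q$, then (7) gives $\tau=p=\delta$, that is, $\nu=\nu'=\nu\nu'-1$, which is impossible. So $p=q$ and $\nu\nu'=2$, which is T3.

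*Case 2: $l$ remains a twin.* Then $y=s$, $\tau=q$, and
$$P=s(p+s)-\delta q,\qquad P'=p(p+s)-\delta q .$$
If either is negative, (7) gives $q=\delta=p+s$. If both vanish, then $p=s$ and $\nu\nu'=2$, giving $(1,1,1,2)$ or $(1,2,1,1)$. If $P>0$ and $P'\ge0$, then $\delta=s=q$ and $P'=s^2(\nu^2-\nu-1)\neq0$. So $P'>0$, and $p=\delta$ as well. The case $P'>0$ is symmetric. ∎

**Lemma 9.** *Let $(1,2,3,4)$ be a face $Q(p,q)$, let $l$ be another strategy, and let $r=(a_{l1},\dots,a_{l4})$. Then $l$ is a clone of one of the four strategies (it has the same payoffs against the other three), or $l$ is neutral for both triangles, or $r$ or its mirror image $(-r_4,-r_3,-r_2,-r_1)$ is one of*
$$W=(s,-q,s,-q),\qquad N_1=(-s-p,s,-p,s),\qquad N_2=(p,-p,p,p).$$
*The last requires $p=q$.*

*Proof.* Suppose that $l$ is neutral for neither triangle. Match the entries $(r_2,r_3)$ of the allowed profiles of $(1,2,3)$ and $(2,3,4)$. This gives the four clones, $W$ and its mirror image, $(-p,-q,q,p)$, and $(s,-q,q,-s)$. In the second-to-last case $\{1,l,3,4\}$ is a diamond. In the last, $4$ has profile $(-p,s,s)$ on $(1,2,l)$, which is not allowed.

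By mirror symmetry, we may now assume that $l$ is neutral for $(1,2,3)$ only. If its profile on $(2,3,4)$ is $(p,-s,p)$, then $r_1=0$, a tie. If it is $(-q,s,-q)$, then $r_1=s(q-p)/q\ne0$, and the profile $(-s,p,-r_1)$ of $1$ on $(3,4,l)$ is not allowed.

So $l$ is a twin of some $j$ in $(2,3,4)$. Put $t=a_{lj}$. Strategy $1$ has profile $(p,-s,p)$ on $(2,3,4)$, with $\lambda=-qs$. Replacing $j$ by $l$ adds $\nu t$ to the corresponding entry. Neutrality of $l$ gives $\nu=s/q$, $p/q$ or $s/t$ for $j=2,3,4$, respectively.

For $j=4$ the new profile is neutral. For $j=2,3$ it is allowed only if it is neutral, with one exception: $j=2$ and $t=-q$. In the exceptional case, Lemma 6(b) makes $(p-q,-s,p)$ solvable. But Lemma 4(b) then has $e=p/s\notin\mathbb Z$.

Thus the new profile is neutral. If $\nu\ge2$, the first intermediate vector in Lemma 6(b) has $e>0$ and $f=1-1/\nu\notin\mathbb N$. Hence $\nu=1$. This gives $N_1$ for $j=4$ and $N_2$ for $j=3$, and excludes $j=2$. ∎

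### 4.2 Games with an active equilateral triangle

**Proposition 1.** *If some triangle with three equal weights is active, then $A$ is a positive multiple of a carousel.*

*Proof.* Scale the triangle to be unit. By Lemma 7 and the list of allowed profiles, we need only show that all weights are $1$ or $2$.

*Step 1: neutral profiles.* Take any active unit triangle and a refined closed walk through it. All its moves are twin moves. For an outsider $l$, let $r_a,r_b,r_o$ be its payoffs against the first token ahead, the first token behind, and the other token. Then $r_a<0<r_b$. So a twin has $(r_a,r_b,r_o)=(-t,1,-1)$ if $\lambda<0$, and $(-1,t,1)$ if $\lambda>0$.

Every strategy is visited by the tokens. Hence each stretch of the walk in which $l$ is neutral is preceded by a twin profile with $\lambda<0$, and followed by one with $\lambda>0$. The profile is constant during the stretch, and each move changes at most one entry. Therefore $r_b=1$ or $r_o=-1$, and also $r_a=-1$ or $r_o=1$. As the entries are nonzero and sum to zero, the profile is $(-2,1,1)$ or $(-1,2,-1)$.

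Lemma 8 and its mirror image now give the following.

(†) *If a twin move between unit triangles has an outsider with $\nu\ge1$, then either $\delta=1$, or $\delta=2$ and the outsider's payoff jumps from $-1$ to $1$.*

*Step 2: twins.* Consider a pair $i,j$, and a triangle of the walk that contains $i$. By Step 1, the pair has weight $1$ or $2$ unless $j$ is a twin of $i$. Let $C$ consist of $i$ and its twins. It is linearly ordered by "beats", because there is no diamond.

For each $v\notin C$, the payoff $a_{vj}$ is monotone in $j\in C$, by Lemma 6(b). Partition $C$ into the intervals on which all these payoffs are constant. By (†), members of different intervals have weight $1$ or $2$.

Fix an interval $I$. Suppose that $u\in C\setminus I$ has different payoffs against $j,j'\in I$, where $j$ beats $j'$. By mirror symmetry, assume that $I$ beats $u$. One of $a_{ju},a_{j'u}$ equals $2$. By (†), some $v\notin C$ has payoff $-1$ against $u$ and $1$ against $I$. By (7),
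$$0=P(j,j';u,v)=a_{ju}-a_{j'u}+a_{jj'}.$$
Thus $a_{j'u}=2$, $a_{ju}=1$ and $a_{jj'}=1$.

Consequently, the payoffs of all strategies outside $I$ cut $I$ into subintervals, and members of different subintervals have weight $1$. Each subinterval is then a module, hence a single strategy. So all weights in $C$ are $1$ or $2$. ∎

### 4.3 The remaining games

**Proposition 2.** *If some triangle is active, but no triangle with three equal weights is, then $A$ is a positive multiple of $E$ up to relabeling.*

*Proof.* *Step 1: there is a $Q$-face.* Suppose not, and take a refined closed walk of twin moves. Choose a strategy $l$, and the two neighbors on the circle between which its antipode lies. Each of the three tokens traverses this pair, always with the same $\delta$.

At each such move, the payoff of $l$ against the moving token changes from negative to positive. Here $l$ is not a twin of that token, since this would create a diamond. By Lemma 8 and its mirror image, the weights of the triangle are $c,c,2c$. Moreover, $\delta=c$ for the token opposite the heavy pair, and $\delta=2c$ for the other two. This is a contradiction.

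*Step 2: $N_1$, $N_2$ or a mirror image occurs.* Suppose not. For a $Q$-face $(1,2,3,4)$, let $y$ have entries $(1,1,-1,-1)$ there and zero elsewhere. On the face, $Ay$ equals $(s,0,0,s)$. By Lemma 9, $(Ay)_l=0$ for all other $l$, except for clones. For a clone $l$ of $i$, we have $(Ay)_l=(Ay)_i+y_ia_{li}$.

Multiply $z^\top Ay=0$ by $z_1z_2z_3z_4$, and sum over all $Q$-faces. The terms containing $y_ia_{li}$ cancel when $l$ and $i$ are exchanged. What remains is positive, a contradiction.

*Step 3: $N_1$ and its mirror image do not occur.* It suffices to treat $N_1$. Follow a closed walk through the $Q$-move of that face. Label each triangle of the walk so that $a_{31}=s$ is its largest weight, and put $d=r_3-r_1$ for the profile of $l$. Just before the $Q$-move, $l$ is neutral with $d=r_2=s$.

Go back to the move at which $l$ became neutral. While it stays neutral, twin moves fix its profile. A $Q$-move changes $d$ to $-d$ and decreases $r_2/d$ by $q/s$. So, on becoming neutral, $l$ had $|d|=s$ and $r_2/d\ge1$.

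Lemmas 8 and 9 list the profiles with which an outsider can become neutral:

- By a $Q$-move, or from the profile $Q^-$, it gets $(q,-s,q+s)$, where $r_2/d=-1$, or a profile with $d=0$.
- By a twin move from a twin profile, we need $p=q$, say $p=q=1$. It then gets $(1,-1,1)$, $(2+\delta,-1,-\delta)$ or $(-\delta,1,\delta-2)$. As there are no ties, $|d|\neq2$.

None of these qualifies.

*Step 4: $N_2$ forces $E$.* Since $-E$ is a relabeling of $E$, we may assume that $(1,2,3,4)$ is $Q(1,1)$ and that strategy $5$ has payoffs $N_2$ against it. The unit triangle $(1,2,5)$ is inactive. So every further strategy $l$ has $r_5:=a_{l5}=-r_1-r_2$.

Consider the twin move $(2,3,4)\to(2,5,4)$. Unless $l$ is a twin of $3$ in $(2,3,4)$, it has $\nu=-r_1-r_2-r_3\ge0$. We go through Lemma 9.

- The case $W$ has $\nu<0$, and $N_2$ has $r_5=0$.
- A clone of $2$, with $t=a_{l2}$, has $\nu=-t$. Its profile $(t,1-t,-2)$ on $(2,5,4)$ is not allowed for $t<0$.
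- A clone of $1$, with $t=a_{l1}$, has profile $(1,-1-t,1)$ on $(2,5,4)$. So $t=1$.
- If $l$ is neutral for both triangles, then $\nu=r_2\ge1$. Its new profile has $\lambda>0$ and is not $Q^+$. By the mirror image of Lemma 8, it is not a twin profile either.

Thus $(r_1,\dots,r_5)$ is one of
$$(2,-1,t,1,-1),\quad(-1,2,-1,t,-1),\quad(1,1,-2,1,-2),\quad(1,-2,1,-2,1),\quad(-1,-1,1,-1,2).$$
The type is determined by $(r_1,r_2)$. Any strategy of the first type can replace $3$ in this argument, so these strategies form a module together with $3$. By primality there are none. The same holds for the second type and strategy $4$.

Let $y$ have entries $(1,1,1,-1,-2)$ on the first five strategies and zero elsewhere. Then $Ay$ equals $(0,0,2,2,0)$ there, and equals $3$, $0$, $-4$ on the last three types. Since $z^\top Ay=0$, some strategy $6$ has the last type. In the order $(1,2,5,3,4,6)$, these six strategies form $E$.

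The unit triangle $(3,4,6)$ is inactive, so a second strategy of the last type would tie with $6$. Any seventh strategy therefore has $r_1=1$. The permutation $(1\,2\,5)(3\,4\,6)$ preserves $E$, so also $r_2=r_5=1$. This contradicts $r_1+r_2+r_5=0$. ∎

*Proof of Theorem 1.* A coexistent game contains a triangle $S$, since otherwise one strategy would beat all others. Suppose that no triangle is active. Then the three rows of $A$ indexed by any triangle satisfy a linear relation with positive coefficients. Every outsider forms a triangle with two members of $S$, so $A$ has rank two. Otherwise Proposition 1 or 2 applies. ∎

*Proof of Corollary 1.* Item 1 follows from Theorems 1 and 2, because ranks add under substitution and a carousel has rank at least four.

For item 2, a triangle with a neutral outsider is a coexistent face, by [1, Theorem 1]. So there are no neutral outsiders. This excludes $E$, and rank-two factors other than triangles. In the proof of Proposition 1, a weight $2$ arises only with a neutral profile or in the second case of T1, where $P=0$. So a carousel factor has all weights $1$. By primality, each gap between neighbors on the circle contains an antipode, and hence exactly one. The factor is therefore $I_k$.

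For item 3, if the rank is four, then the entries of the positive null vector are proportional, up to sign, to the Pfaffians of the four-strategy faces. None of these vanishes, so item 2 applies. ∎

## 5 Conclusion and Outlook

For coexistent games without ties, the rank-two mechanism behind the periodic orbits of [1] is the only source of continuous families of prime integrable games. Every other prime integrable game has payoffs $\pm1,\pm2$ up to scale.

Our classification is complete in rank at most four and in the absence of coexistent four-strategy faces. We have not decided which coexistent carousels of rank at least six are integrable, apart from the games $I_n$, although each has the cubic integral of Section 2.2. Games with ties, and integrals with no regularity at the boundary, also lie outside our results.

## Appendix A. Proof of Lemma 5

Restrict to the face $S+l$, and let $T=\{2,l,3\}$. Here $2$ beats $l$ and $3$, and $l$ beats $3$.

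*Step 1: alternative* (b) *of Lemma 2 holds for $T$.* Take $u$ from (6), and let $U=\{x_l<\varepsilon_0u\}$. For small $\varepsilon_0$, the ratio $x_l/u$ decays exponentially in $U$, at a uniform rate. Since $X(w\cdot\log x_S)=-\lambda x_l$, the limit
$$F(x)=\lim_{t\to\infty}w\cdot\log x_S(t)$$
is a continuous first integral on $U\cap\operatorname{int}\Delta$, and $F-w\cdot\log x_S$ is bounded.

Let $\gamma\subset\Delta_S$ be a generic periodic orbit. Its Poincaré map has a normally attracting curve of fixed points. The strong stable foliation of this curve is smooth [19]. So $F$ is smooth near $\gamma$, with $\xi^F=\bar w$ on $\Delta_S$.

By Lemma 2(a), the line $\Lambda\cap\mathbf 1^\perp$ has a smooth generator $\xi$ near $\gamma$ that equals $\bar w$ on $\Delta_S$. It satisfies $D\xi=\mu\xi$ with $\mu=O(x_l)$. By (2), the function $h=(\xi^F)^\top A\xi$ satisfies $Xh=\mu h$. Along an orbit converging to $\gamma$, $\mu$ is integrable and $h\to0$. Hence $h=0$, and $\xi^F\in\Lambda$ wherever $F$ takes a generic value.

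Suppose that alternative (a) held for $T$, with generator $\xi'$. Since $\xi'_1$ is divisible by $x_1$, the form $\sum_i\xi'_i\,d\log x_i$ is analytic at a general point of $U\cap\operatorname{int}\Delta_T$. Its restriction to $\Delta_T$ is nonzero there. So some arc tangent to its kernel leads from that point into $\operatorname{int}\Delta$.

Along this arc, $F$ is continuous and has zero derivative wherever its value is generic. It is therefore constant. But $F\to-\infty$ as $x_1\to0$, a contradiction.

*Step 2: consequences on the edges.* Let $w'$ span $\operatorname{null}A_T$, and fix $k\in T$. The linear forms $X\log x_i$ span the annihilator of $w'$, and $w'_k\ne0$. After scaling $\eta$ and adding multiples of the $d\log x_i$, we may thus assume that $\eta(X)=x_k$. Expand along the edge $x_k=0$:
$$\eta=b\,d\log x_k+\eta_0(\theta)\,d\theta+d\sum_{j\ne0}g_j(\theta)x_k^j .$$
The coefficients are meromorphic on $[0,1]$, and finitely many $j$ are negative.

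Let $c=\prod_{i\in T}x_i^{w'_i/w'_k}$, a first integral. If the lowest index $j$ is negative, the equation shows that $g_jx_k^j$ is a multiple of the leading term of $c^j$. Then $c^j$ has integer exponents, and we subtract a multiple of $d(c^j)$. After finitely many such steps, we also subtract $b\,d\log c$.

Now order zero gives $\eta_0=0$. Order one shows that $g_1$ solves (3) on the edge, with $r\cdot x=(Ax)_k$.

Put $a=-r_2$ and $a'=r_3$. Lemma 3, applied on the three edges, gives:

- $a/q\in\mathbb N$ or $a'/q\in\mathbb N$;
- $q/a\in\mathbb N$ or $(a'-q)/a\in\mathbb N_0$;
- $q/a'\in\mathbb N$ or $(a-q)/a'\in\mathbb N_0$.

Suppose that $q\notin\{a,a'\}$. By the first line and symmetry, $a\ge2q$. The second line then gives $a'>a$, and the third fails. ∎

## Appendix B. Proof of Lemma 6

Let $T=S+k$, a nonsingular face. Put $v=w/(\mathbf 1^\top w)$ and $\bar r=r\cdot v$. Define $\hat x=x_S/(x_1+x_2+x_3)$ in case (a), and $\hat x=(x_1+x_k,x_2,x_3)$ in case (b). Let $\hat X$ be the vector field of the triangle in the variables $\hat x$.

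The function $F_0=v\cdot\log\hat x$ is a first integral on $\Delta_T$. Let $\xi^0=\xi^{F_0}$, computed from this formula, and let $y=(A\xi^0)_l$. Define the vector field $Y$ by $Y\log x_i=(A\xi^0)_i$.

*Step 1: a first-order equation.* Work on $T+l$, and reduce along $x_l=0$. The space $\Lambda'=\Lambda_0\cap\{\xi_l=0\}$ makes $A_T$ admissible. We claim that $\xi^0\in\Lambda'$.

Take $\xi\in\Lambda'$ from Lemma 2(a), applied to $S$. The function $(\xi^0)^\top A\xi$ vanishes on $\Delta_S$, and $X$ multiplies it by $\mu$. Suppose it is nonzero, with leading term $x_k^jh_0$, where $j\ge1$. Then $Xh_0+j(Ax)_kh_0=0$ on $\Delta_S$. This is impossible on a generic periodic orbit, because $(Ax)_k$ has nonzero mean. So $\xi^0$ is orthogonal to $\Lambda'$, which proves the claim.

Lift $\xi^0$ to $\tilde\xi\in\Lambda\cap\mathcal R_l^5$, and write $(\xi^0)^\top A\tilde\xi=-x_lh$. We have $D\tilde\xi\in x_l(\Lambda\cap\mathcal R_l^5)$. Also $D\xi^0=-\xi^{x_ly}$, since $XF_0=-x_ly$. The second identity of (2), taken modulo $x_l^2$, gives
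$$Xh+(Ax)_l\,h=Yy+y^2\qquad\text{on }\Delta_T. \tag{8}$$

*Step 2: proof of* (a). Put $\theta=x_k$ and $\beta=a_{kl}/c$. Then
$$X=(1-\theta)(\hat X+c\theta\partial_\theta),\qquad Y=-\hat X,\qquad y=\bar r-r\cdot\hat x .$$
Let $L=\hat X+r\cdot\hat x-\bar r$ and $g=(1-\theta)^\beta h$. Equation (8) becomes
$$(L+\bar r+c\theta\partial_\theta)\,g=(1-\theta)^{\beta-1}L^2(1).$$
Compare the coefficients of $\theta^j$, and use $L^2=(L+\sigma)(L-\sigma)+\sigma^2$ with $\sigma=\bar r+jc$. We find that $r+jc\mathbf 1$ is solvable whenever $\sigma\binom{\beta-1}{j}\ne0$. For large $j$, Lemma 4(a) forbids this. Hence $\beta\in\mathbb N$, and $a_{kl}$ has the sign of $c$.

By Theorem 3, $S+l$ is not a diamond. So $l$ forms a triangle with two members of $S$. That triangle and $k$ form a diamond, and Theorem 3 gives $a_{kl}=c$.

*Step 3: proof of* (b). Put $\zeta=x_k/x_1$ and $\theta=\zeta/(1+\zeta)$. Then
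$$X=\hat X+\delta\hat x_1\zeta\partial_\zeta,\qquad Y=\delta v_1\zeta\partial_\zeta,\qquad y=\bar r+\nu\delta v_1\theta .$$
For $g=(1+\zeta)^\nu h$, equation (8) becomes
$$(\hat X+r\cdot\hat x+\delta\hat x_1\zeta\partial_\zeta)\,g=(\bar r+\delta v_1\zeta\partial_\zeta)^2(1+\zeta)^\nu. \tag{9}$$
The coefficient of $\zeta^j$ on the right is $\binom\nu j(\bar r+j\delta v_1)^2$. This gives the assertion on solvability, once we know that $\nu\in\mathbb N_0$.

Fix a generic periodic orbit $\gamma$ of $\hat X$. For large $N$, the function $\theta^N(1-\theta)^Nh$ is analytic at some point of each boundary circle of $\gamma\times[0,1]$. By (8), it is analytic on the whole cylinder.

Introduce the time $\tau$ by $d\tau=\hat x_1\,dt$. Put $\kappa=\bar r/v_1$ and $K=\kappa+\delta\zeta\partial_\zeta$. The function $\phi=\exp(\int r\cdot\hat x\,dt-\kappa\tau)$ is periodic, and (9) reads
$$(\partial_\tau+K)(\phi g)=v_1^2\,\frac{\phi}{\hat x_1}\,K^2(1+\zeta)^\nu .$$
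If $\phi/\hat x_1$ were constant, then $r\cdot\hat x=\kappa\hat x_1+(A_S\hat x)_1$ on $\gamma$, and $l$ would be a twin of $1$. So $\phi/\hat x_1$ has a nonzero Fourier coefficient at some frequency $\omega\ne0$.

Take that coefficient in the last equation, and use $K^2=(K+i\omega)(K-i\omega)-\omega^2$. We obtain a solution of (4), meromorphic on $[0,1]$, with $\alpha=(\kappa+i\omega)/\delta$ and $\beta=-\alpha-\nu$. Neither number is real. Lemma 3 therefore gives $\nu\in\mathbb N_0$. ∎
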